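\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\title{A Short Proof of the Fibonacci Bound on the Average Length of Anti-Uniform Huffman Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Among binary anti-uniform Huffman codes on $n\geq2$ symbols, the largest average length is attained by a Fibonacci distribution. We prove this known theorem in a few lines: whenever a tail probability exceeds its Fibonacci value, the next one falls short by at least as much. We also show that the companion claim of Mohajer and Kakhbod, that the same distribution has the largest entropy in this class, is false for every $n\geq4$, and we determine the true maximizer.
\end{abstract}

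\section{Introduction}

Let a source emit $n\geq2$ symbols $s_1,\dots,s_n$ with distribution $\P=(p_1,\dots,p_n)$, where $p_1\geq\dots\geq p_n$. Huffman's algorithm \cite{huffman} builds a binary code tree by repeatedly merging two nodes of least probability; ties may be broken in any way. If $l_i$ is the depth of $s_i$ in the tree, the average length and the entropy are
\[
L(\P)=\sum_{i=1}^n p_il_i,\qquad H(\P)=-\sum_{i=1}^n p_i\log p_i,
\]
with logarithms to base $2$. The source is \emph{anti-uniform Huffman} (AUH) \cite{ek} if the algorithm can produce the lengths $1,2,\dots,n-2,n-1,n-1$.

The main theorem of Mohajer and Kakhbod \cite[Theorem 1]{mk} gives the maximum of $L$ over AUH sources with $n$ symbols, and shows that a Fibonacci distribution attains it. They mention a similar, independent result of Esmaeili \cite{esm}. The extremal property appears to be older still: Vinokur \cite{vin04} states it and refers to his 1992 paper \cite{vin92}. The proof in \cite{mk} uses a decomposition lemma for Huffman trees, two perturbation lemmas about a maximizing source, and an induction on $n$ with a separate estimate in each of two cases. That proof is our point of comparison, as we have not been able to consult \cite{esm}, \cite{vin92}, or the full text of the journal version \cite{mk11}.

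Our proof subtracts the Fibonacci tail probabilities from those of an arbitrary AUH source, and pairs each positive difference with the next difference. It needs no maximizing source, perturbation, subtree or bound for smaller alphabets. Two points of contact with earlier work should be noted. The Fibonacci-type inequality along a path of a Huffman tree, from which we start, is the classical tool for bounding individual codeword lengths \cite{kn,am}. Also, our division of a sum into single terms and pairs parallels the steps to $n-1$ and $n-2$ in the induction of \cite{mk}. What we add is that, after the subtraction, signs alone settle the matter.

Section~\ref{pre} expresses the AUH condition through tail probabilities, and Section~\ref{secL} contains the proof. Section~\ref{secH}, on which that proof does not depend, corrects the entropy bound of \cite{mk}. Section~\ref{con} concludes.

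\section{Preliminaries}\label{pre}

Write $q_i=\sum_{j>i}p_j$ for $0\leq i\leq n-1$, so that $q_0=1$. The anti-uniform tree is built by merging, for $i=n-2,\dots,0$ in turn, the leaf $s_{i+1}$ with the node made up of $s_{i+2},\dots,s_n$. These have probabilities $p_{i+1}$ and $q_{i+1}$, and the other nodes available at that moment are $s_1,\dots,s_i$. For $i\geq1$ the merge is therefore allowed exactly when $p_i\geq q_{i+1}$. Since $p_i=q_{i-1}-q_i$, an ordered distribution is AUH if and only if
\begin{equation}\label{auh}
q_{i-1}\geq q_i+q_{i+1}\qquad(1\leq i\leq n-2).
\end{equation}
The last of these inequalities says $p_{n-2}\geq p_n$, so it follows from the ordering.

For an AUH source, $p_j$ occurs in exactly $l_j=\min(j,n-1)$ of the sums $q_0,\dots,q_{n-2}$. Hence
\begin{equation}\label{len}
L(\P)=q_0+q_1+\dots+q_{n-2}.
\end{equation}

The Fibonacci numbers are $f_1=f_2=1$ and $f_{k+2}=f_{k+1}+f_k$. They satisfy $1+f_1+\dots+f_k=f_{k+2}$.

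\section{Average Length}\label{secL}

The following is Theorem 1 of \cite{mk}, with that paper's standing AUH hypothesis written out.

\begin{theorem}\label{L}
Every AUH source $\P$ with $n\geq2$ symbols satisfies
\[
L(\P)\leq L_n^{\max}:=\frac{f_{n+3}-3}{f_{n+1}}.
\]
The Fibonacci distribution $\P_n^{(F)}=(f_{n-1},f_{n-2},\dots,f_1,1)/f_{n+1}$ is AUH and attains the bound.
\end{theorem}

\begin{proof}
The tails of $\P_n^{(F)}$ are $f_{n+1-i}/f_{n+1}$. They satisfy \eqref{auh} with equality, so $\P_n^{(F)}$ is AUH, and by \eqref{len} its average length is $(f_3+\dots+f_{n+1})/f_{n+1}=L_n^{\max}$.

Now let $\P$ be any AUH source. We may assume $p_{n-1}=p_n$, since replacing both by their mean preserves the ordering and $q_0,\dots,q_{n-2}$, hence also \eqref{auh} and $L$. Put $d_i=q_i-f_{n+1-i}/f_{n+1}$ for $0\leq i\leq n-1$. Then
\begin{equation}\label{d}
d_0=0,\qquad d_{i-1}\geq d_i+d_{i+1}\quad(1\leq i\leq n-2),\qquad d_{n-2}=2d_{n-1}.
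\end{equation}

No two consecutive $d_i$ are positive, for otherwise \eqref{d} would make every earlier term positive, including $d_0$. In particular $d_{n-2}\leq0$, because it has the sign of $d_{n-1}$. So each positive term $d_i$ of
\[
L(\P)-L_n^{\max}=d_0+d_1+\dots+d_{n-2}
\]
has two neighbours in this sum, and neither is positive. Pair it with its right neighbour:
\[
d_i+d_{i+1}\leq d_{i-1}\leq0.
\]
These pairs are disjoint and contain all the positive terms. The sum is therefore at most $0$.
\end{proof}

\noindent\emph{Remark 1.}
The same pairing shows that the maximizer is unique for $n\geq5$, which is stated without proof in \cite{mk}. If $L(\P)=L_n^{\max}$, then every pair sums to $0$ and every unpaired term of the sum is $0$. Suppose there is a pair, and let $(d_i,d_{i+1})$ be the first. All earlier terms vanish, so $i\geq2$ would give $d_i\leq d_{i-2}-d_{i-1}=0$. Thus $i=1$, and $d_3+d_4\leq d_2<0$. It follows that $d_3$ does not begin a pair, so $d_3=0$ and $d_4<0$. For $n=5$ this contradicts $d_3=2d_4$, and for $n\geq6$ it makes $d_4$ a nonzero unpaired term. Hence all $d_i$ vanish. This determines $p_1,\dots,p_{n-2}$ and gives $p_{n-1}+p_n=2p_{n-2}$. By the ordering, the source was $\P_n^{(F)}$ even before the averaging.

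\section{Entropy}\label{secH}

Theorem 2 of \cite{mk} asserts that $\P_n^{(F)}$ also maximizes the entropy of AUH sources with $n$ symbols, and the abstract of \cite{mk11} repeats the claim. This is true for $n=2,3$, where $\P_n^{(F)}$ is uniform. However, $(4,3,2,2)/11$ satisfies \eqref{auh}, and
\[
H\Bigl(\tfrac4{11},\tfrac3{11},\tfrac2{11},\tfrac2{11}\Bigr)=1.936\ldots>1.921\ldots=H\Bigl(\tfrac25,\tfrac15,\tfrac15,\tfrac15\Bigr)=H(\P_4^{(F)}).
\]
Case (ii) of the proof in \cite{mk} needs the function called $\beta$ there to increase up to $f_{n-1}/f_{n+1}$, whereas $\beta'(2/5)=-1$ when $n=4$.

The true maximizer is obtained by changing one initial value in the Fibonacci weights. For $x\in[1,\sqrt2]$ let
\[
w_0=w_1=1,\qquad w_2=x,\qquad w_j=w_0+\dots+w_{j-2}\quad(j\geq3),
\]
and let $\W_n(x)=(w_{n-1},\dots,w_0)/w_{n+1}$. This is an ordered distribution with $p_i=q_{i+1}$ for $1\leq i\leq n-3$, so it is AUH. Note that $\W_n(1)=\P_n^{(F)}$. Define continuous functions $\lambda_j$ of $x$ by
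\begin{equation}\label{lam}
\lambda_0=\lambda_1=\lambda_2=0,\qquad
\lambda_{j+2}=\lambda_j-\lambda_{j+1}+\log\frac{w_{j+1}}{w_j}\quad(j\geq1).
\end{equation}

\begin{theorem}\label{H}
Let $n\geq4$. The function $\lambda_n$ has exactly one zero $x_n$ in $[1,\sqrt2]$, and $x_n>1$. Every AUH source $\P$ with $n$ symbols satisfies
\[
H(\P)\leq H_n^{\max}:=\log w_{n+1}(x_n)-\sum_{k=3}^{n-1}\lambda_k(x_n),
\]
with equality if and only if $\P=\W_n(x_n)$. In particular, $H(\P_n^{(F)})<H_n^{\max}$.
\end{theorem}

We follow the standard method for maximum-entropy problems, with the $\lambda_k$ as Lagrange multipliers. It rests on Gibbs' inequality: if $r_i>0$ and $\sum r_i\leq1$, then $H(\P)\leq-\sum p_i\log r_i$, with equality if and only if $p_i=r_i$ for all $i$. The next lemma controls the signs of the multipliers.

\begin{lemma}\label{sign}
Fix $x\in[1,\sqrt2]$, and suppose that $m$ is the least index with $m\geq3$ and $\lambda_m\leq0$. Then $\lambda_{m+1},\lambda_{m+2},\dots$ are nonzero and have signs $+,-,+,-,\dots$
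\end{lemma}

\begin{proof}
We have $w_2<w_3=2$, and $w_{j+1}=w_j+w_{j-1}$ for $j\geq3$. Hence $w_j\geq2w_{j-2}$ and $0<\log(w_{j+1}/w_j)<1$ for $j\geq3$. Adding the cases $j=m-2$ and $j=m-1$ of \eqref{lam}, and using $\lambda_{m-2}\geq0$, we get
\[
\lambda_{m+1}=\lambda_{m-2}-2\lambda_m+\log\frac{w_m}{w_{m-2}}\geq1.
\]
Whenever $j\geq3$, $\lambda_j\leq0$ and $\lambda_{j+1}\geq1$, the recurrence \eqref{lam} gives $\lambda_{j+2}<0$ and then $\lambda_{j+3}>1$. Apply this for $j=m,m+2,\dots$
\end{proof}

\begin{proof}[Proof of Theorem \ref{H}]
At $x=1$ we have $\lambda_3=0$, so $(-1)^n\lambda_n>0$ by Lemma~\ref{sign}. At $x=\sqrt2$ we have $\lambda_3=1/2$ and $\lambda_4=0$, so $(-1)^n\lambda_n\leq0$. Thus $\lambda_n$ has a zero in $(1,\sqrt2]$ and does not vanish at $1$. Fix any such zero $x$. Then $\lambda_3,\dots,\lambda_{n-1}$ are positive, since otherwise the lemma would give $\lambda_n\neq0$.

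Summing \eqref{lam} gives $\log w_j=\lambda_j+\sum_{k=0}^{j+1}\lambda_k$ for all $j\geq0$. As $\lambda_n=0$, collecting the coefficient of each $\lambda_{n-i}$ shows that every AUH source satisfies
\[
\sum_{j=1}^n p_j\log w_{n-j}
=\sum_{i=1}^{n-3}\lambda_{n-i}\,(1+p_i-q_{i+1})
\geq\sum_{k=3}^{n-1}\lambda_k,
\]
with equality for $\W_n(x)$. By Gibbs' inequality,
\[
H(\P)\leq\log w_{n+1}-\sum_{j=1}^n p_j\log w_{n-j}
\leq\log w_{n+1}-\sum_{k=3}^{n-1}\lambda_k,
\]
and equality holds throughout exactly when $\P=\W_n(x)$. So the maximizer is unique. Its ratio $p_{n-2}/p_n$ equals $x$, which shows that the zero is unique and that the maximizer is not $\P_n^{(F)}$.
\end{proof}

For example, $x_4=\sqrt2$, so the maximizer on four symbols is $(2,\sqrt2,1,1)/(4+\sqrt2)$, with entropy $\log(4+\sqrt2)-\frac12$. The limiting value given in \cite{mk} is unaffected by the correction.

\begin{corollary}
With $t=(\sqrt5-1)/2$, we have $\lim_{n\to\infty}H_n^{\max}=(1+t^{-2})\log(1/t)$.
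\end{corollary}

\begin{proof}
The AUH lengths satisfy $\sum_i t^{l_i+1}=1-t^{n-1}+t^n<1$. Gibbs' inequality and Theorem~\ref{L} therefore give $H_n^{\max}\leq(1+L_n^{\max})\log(1/t)$, and $L_n^{\max}\to t^{-2}$. Conversely, the $i$th entry of $\P_n^{(F)}$ tends to $t^{i+1}$, so by Fatou's lemma
\[
\liminf_{n\to\infty}H_n^{\max}\geq\sum_{i\geq1}(i+1)t^{i+1}\log\frac1t=(1+t^{-2})\log\frac1t.\qedhere
\]
\end{proof}

\section{Conclusion}\label{con}

The sharp bound on the average length of AUH codes comes from one cancellation: an excess over a Fibonacci tail is offset at the next level of the tree. The same pairing gives uniqueness for $n\geq5$. For the entropy, the Fibonacci distribution is optimal when $n\leq3$ and in the limit, while for each $n\geq4$ the unique maximizer is $\W_n(x_n)$.

\end{document}
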